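# When Two Proxy Covariates Remove Recall Bias from Case–Control Studies: Identification and Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cases and controls may report the same exposure differently. This recall bias is usually handled by validation data, bounds or sensitivity analysis. This paper determines when it can be removed by the two proxy covariates that are used to control unobserved confounding. The confounder is arbitrary, and the report of a discrete exposure depends in an unknown way on the true exposure and the outcome only. We assume that the report is informative, that one proxy is complete for the exposure and the confounder jointly, and that the other admits a bridge function. Away from the boundary of the model, we give a necessary and sufficient condition for the error rates to be identifiable.

The remaining results concern a dichotomous exposure and outcome. For risks strictly between 0 and 1, the condition is that the causal odds ratio varies with the confounder. If it does not vary, the direction of the effect is still identifiable. If it varies, causal risks are identifiable under the usual outcome bridge, given the prevalence or a suitable instrumental variable. When the proxies measure the potential outcome type and all four types occur, rank conditions identify the probabilities of necessity and of sufficiency, even if the outcome is also misclassified. For well-conditioned finite models, a plug-in estimator of the error rates attains the minimax rate $\min\{1,1/(\tau\sqrt N)\}$, where $\tau$ is the spread of the log odds ratio.

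## 1 INTRODUCTION

Three obstacles separate a case–control study from a causal conclusion. Subjects are sampled on the outcome, common causes may be unobserved, and the exposure is often reported after the outcome is known. The last produces recall bias, which can create an association or reverse one.

Shingaki et al. [2026] addressed the first two obstacles. They identified probabilities of causation from case–control data, using two proxies of the potential outcome type, or one proxy and an instrumental variable (IV). Sui et al. [2026] studied the probability of necessity when the confounders are observed. Both papers take the exposure as correctly recorded, although the former names recall bias as a major drawback of the design.

Point identification with a misclassified exposure has mainly been obtained for nondifferential errors, which carry no information on the outcome given the true exposure [Mahajan, 2006, Lewbel, 2007, Hu, 2008, Zhou and Tchetgen Tchetgen, 2024]. DiTraglia and García-Jimeno [2019] and Kasahara and Shimotsu [2022] allow confounding but keep restrictions of this kind. Nguimkeu et al. [2019] treat endogenous one-sided misreporting in a parametric model. For differential errors, Imai and Yamamoto [2010], Lee and Dominici [2021] and Bong et al. [2024] give bounds and sensitivity analyses. To our knowledge, no published result point-identifies differential error rates nonparametrically under unobserved confounding without validation data or a second measurement of the exposure.

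This paper provides such a result, together with its converse.

1. Under completeness and bridge conditions, and away from the boundary of the model, the error rates are identifiable exactly when no two exposure levels are *confusable* (Theorem 1). For dichotomous variables with risks in $(0,1)$, this means that the confounder modifies the odds ratio (Corollary 1).
2. With an outcome bridge and information on the prevalence, causal risks follow (Theorem 2). Under the potential outcome type model of Shingaki et al. [2026], with a richer proxy than theirs, the probabilities of necessity and sufficiency survive an unknown invertible misclassification of exposure and outcome together (Theorem 3).
3. For dichotomous variables, an $r$-valued confounder and a second proxy with at least $r$ values, completeness can generically be replaced by a proxy with $\lceil r/2\rceil+2$ categories or an IV with $r+1$ categories (Theorem 4).
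4. For well-conditioned finite models, we find the minimax rate for the error rates as effect modification vanishes (Theorem 5).

The starting point is the geometry behind Shingaki et al. [2026], who locate latent types by intersecting planes spanned by proxy distributions in different exposure–outcome cells. Misreporting mixes the cells and hides these planes. However, the total span remains observable, and it is a direct sum over the true exposure levels. The projections onto the summands act on the report alone, so they can be found by solving linear equations. The confounder itself need not be recovered.

The proofs are given in Supplementary Material A.

## 2 PRELIMINARIES

Let the true exposure $X$ and its report $X^*$ take the same $m\ge2$ values. Let the outcome $Y$, the proxies $Z$ and $W$, and the unobserved covariates $U$ take values in standard Borel spaces. We consider the data-generating process

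$$
\begin{gathered}
Z=g_z(U,\epsilon_z),\qquad X=g_x(U,Z,\epsilon_x),\qquad Y=g_y(X,U,\epsilon_y),\\
W=g_w(U,Y,\epsilon_w),\qquad X^*=g_*(X,Y,\epsilon_*),
\end{gathered}\tag{1}
$$

where $U$ and the disturbances are mutually independent. The population law then factorizes as

$$
p(du,dz,x)\;p(dy\mid x,u)\;p(dw\mid u,y)\;M_y(x^*\mid x),\tag{2}
$$

and $p(dy\mid x,u)$ is the law of the potential outcome $Y_x$ given $U=u$. We call the $m\times m$ matrix $M_y$, with rows $x^*$ and columns $x$, the *recall matrix*. Its columns sum to one. The proxy $W$ may depend on $Y$, so it may also suffer from recall bias.

Subjects are sampled with an unknown weight $s(Y)$, bounded away from zero and infinity. The *sampled law* is $q\propto s(y)p$, and the *observed law* is its margin on $(X^*,Y,Z,W)$. A quantity is *identifiable* within a class of models if every model in the class with the same observed law gives it the same value. Competing models may use different weights and different spaces for $U$.

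In the *dichotomous setting*, $X\in\{x_0,x_1\}$ and $Y\in\{y_0,y_1\}$. The observed law then amounts to $p(x^*,z,w\mid y)$ and the case fraction. We abbreviate $M_{y_i}$ to $M_i$ and write

$$
\mu_x(u)=p(y_1\mid x,u),\qquad O_x(u)=\frac{\mu_x(u)}{1-\mu_x(u)},\qquad \theta(u)=\frac{O_{x_1}(u)}{O_{x_0}(u)}.
$$

Thus $\theta(u)$ is the causal odds ratio in stratum $u$. The probabilities of necessity (PN), of sufficiency (PS), and of necessity and sufficiency (PNS) are [Pearl, 2009]

$$
\mathrm{PN}=p(Y_{x_0}=y_0\mid x_1,y_1),\quad \mathrm{PS}=p(Y_{x_1}=y_1\mid x_0,y_0),\quad \mathrm{PNS}=p(Y_{x_0}=y_0,Y_{x_1}=y_1).
$$

Monotonicity means that $p(Y_{x_0}=y_1,Y_{x_1}=y_0)=0$.

## 3 IDENTIFICATION

### 3.1 TWO PROXY COVARIATES

We use the following conditions.

**Condition 1** *Equation (2) holds, and $p(x\mid U)>0$ and $p(x\mid Y)>0$ almost surely for every $x$.*

**Condition 2** *There is $c>0$ such that, for every $y$ and every permutation $\sigma$ other than the identity,*

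$$
|\det M_y|\ge c,\qquad \prod_x M_y(x\mid x)\ge c+\prod_x M_y(\sigma(x)\mid x).
$$

**Condition 3** *If $\gamma(X,U)$ is square-integrable and $E[\gamma(X,U)\mid Z]=0$, then $\gamma(X,U)=0$ almost surely.*

**Condition 4** *For every $x$, there is an almost surely nonzero function $\kappa_x(U)$ with the following property. For every bounded measurable $f$, some square-integrable $h_{x,f}(W,Y)$ satisfies*

$$
E[h_{x,f}(W,Y)\mid U,Y]=\kappa_x(U)\int f(y)\,p(dy\mid x,U).\tag{3}
$$

Condition 2 fixes the names of the exposure levels. For $m=2$, it says that sensitivity plus specificity is at least $1+c$.

Condition 3 is stronger than the completeness used by Miao et al. [2018], because $Z$ must vary $X$ and $U$ separately. It holds for the following design. Let $Z=(Z_1,Z_2)$, where $Z_1$ is a discrete IV independent of $U$, and $Z_2$ is complete for $U$ and independent of $(X,Z_1)$ given $U$. Suppose that the matrix $(p(x\mid z_1,u))_{z_1,x}$ has rank $m$ for almost every $u$. Then $E[\gamma\mid Z]=0$ gives $\sum_xp(x\mid z_1,U)\gamma(x,U)=0$ for every $z_1$, and hence $\gamma=0$.

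Some dependence of $X$ on $Z$ given $U$ is unavoidable. Without it, equation (2) also holds with $X^*$ in the role of the true exposure and no reporting error.

Condition 4 weakens the outcome bridge condition of Miao et al. [2018], in which $\kappa_x=1$ and the bridge depends on $W$ alone. The factor $\kappa_x$ makes it invariant under sampling.

**Lemma 1** *If $p$ satisfies Conditions 1–3, or Conditions 1–4, then so does $q$, with the same recall matrices.*

The central notion is the following. For $x'\neq x$, we say that $x'$ is **confusable with** $x$ if there are a bounded function $H$, with $H(Y)$ not almost surely zero, and a function $\lambda$ such that

$$
H(y)\,p(dy\mid x',u)=\lambda(u)\,p(dy\mid x,u)\quad\text{for almost every }u.\tag{4}
$$

For positive densities, equation (4) requires $p(y\mid x,u)/p(y\mid x',u)$ to be a function of $y$ times a function of $u$. Any three-way interaction of outcome, exposure and confounder therefore excludes it.

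We now define two objects that depend only on the observed law. Let $g=(g_{x^*})$ range over row vectors of $m$ square-integrable functions of $(W,Y)$, and let $G$ range over bounded measurable $m\times m$ matrix functions of $y$. Put

$$
\mathcal N=\{g:E_q[g_{X^*}(W,Y)\mid Z]=0\},\qquad \mathcal A=\{G:gG\in\mathcal N\text{ for all }g\in\mathcal N\}.
$$

**Lemma 2** *Under Conditions 1–3, $M_yDM_y^{-1}$ belongs to $\mathcal A$ for every constant diagonal matrix $D$. Under Conditions 1–4, $G\in\mathcal A$ if and only if every entry $H_{xx'}$ of $H(y)=M_y^{-1}G(y)M_y$ satisfies equation (4) for some $\lambda$.*

This yields the main result.

**Theorem 1** *Suppose that Conditions 1–4 hold.*

*(a) If no exposure level is confusable with another, then $M_y$ is identifiable for almost every $y$ among all models satisfying Conditions 1–3. The sampled law with the true exposure is then*

$$
q(x,dy,dz,dw)=\sum_{x^*}(M_y^{-1})_{xx^*}\,q(x^*,dy,dz,dw).\tag{5}
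$$

*(b) Suppose that some level is confusable with another, and that either the entries of $M_y$ or the probabilities $p(x\mid Z,U)$ are bounded away from zero. Then a continuum of models satisfying Conditions 1–4 has the same observed law, and no two of them agree on the recall matrices or on $p(x\mid y)$.*

In case (a), the columns of $M_y$ are the common eigenvectors of the matrices $G(y)$, $G\in\mathcal A$. The competing models need not have bridge functions or effect modification.

**Corollary 1** *In the dichotomous setting, consider models satisfying Conditions 1–4 with $0<\mu_x(U)<1$ almost surely.*

*(a) If $\theta(U)$ is not almost surely constant, then $M_0$, $M_1$ and $p(x,z,w\mid y)$ are identifiable.*

*(b) If $\theta(U)$ equals a constant $\theta$, then this constancy and the sign of $\theta-1$, including the case $\theta=1$, are identifiable. If $\theta\ne1$ and the boundedness assumption of Theorem 1(b) holds, the value of $\theta$ is not identifiable.*

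In this class, recall bias can therefore always be distinguished from a real effect. It can obscure the size of the effect only when the odds ratio is exactly homogeneous.

### 3.2 CAUSAL RISKS AND PROBABILITIES OF CAUSATION

The rest of the paper concerns the dichotomous setting and assumes that $W$ is independent of $(X,Y,Z)$ given $U$.

Causal risks also require the prevalence. Shingaki et al. [2026] recover it from the independence of an IV and a proxy; see also Evans and Didelez [2015]. This argument does not involve the exposure, so it remains valid under recall bias. For a component $Z_1$ of $Z$ and bounded functions $\phi,\psi$, let

$$
\Gamma_y(\phi,\psi)=\mathrm{Cov}(\phi(Z_1),\psi(W)\mid y).
$$

Let $\Delta(\phi,\psi)$ be the product of the case–control differences in the means of $\phi(Z_1)$ and $\psi(W)$.

**Condition 5** *Either $p(y_1)$ is known, or $Z_1$ is independent of $U$ and the bilinear form $\Gamma_{y_0}$ is not a scalar multiple of $\Delta$.*

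**Theorem 2** *Consider models satisfying Conditions 1–3 and 5 in which each $\mu_x(U)$ equals $E[h_x(W)\mid U]$ for a square-integrable $h_x$. If $0<\mu_x(U)<1$ and $\theta(U)$ is not constant, then $p(x,y,z,w)$ and the causal risks are identifiable. Specifically, $p(Y_x=y_1)=E[h(W)]$ for any square-integrable solution $h$ of*

$$
E\big[\mathbf 1(X=x)\{\mathbf 1(Y=y_1)-h(W)\}\mid Z\big]=0.\tag{6}
$$

By Tian and Pearl [2000], monotonicity then gives

$$
\mathrm{PN}=\frac{p(y_1)-p(Y_{x_0}=y_1)}{p(x_1,y_1)},\quad
\mathrm{PS}=\frac{p(Y_{x_1}=y_1)-p(y_1)}{p(x_0,y_0)},\quad
\mathrm{PNS}=p(Y_{x_1}=y_1)-p(Y_{x_0}=y_1).
$$

Without monotonicity, these expressions are lower bounds.

Shingaki et al. [2026] avoid monotonicity by taking $U$ to be the four-valued potential outcome type $(Y_{x_0},Y_{x_1})$. Conditional independence given this type is a substantive additional assumption, which we make only in the next theorem. Under it, the recorded outcome $Y^*$ may be wrong as well, and selection may depend on the exposure.

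**Theorem 3** *Consider models with the following properties.*

*(i) $U=(Y_{x_0},Y_{x_1})$, all eight probabilities $p(x,u)$ are positive, and Condition 3 holds.*

*(ii) $W$ takes finitely many values, and any three of the four vectors $(p(w\mid u))_w$ are linearly independent.*

*(iii) Given $(X,Y)$, the record $(X^*,Y^*)$ is independent of $(U,Z,W)$. Its unknown $4\times4$ error matrix satisfies Condition 2, with the four cells $(x,y)$ in place of the exposure levels.*

*(iv) The sampling weight is $s_1(X,Y)s_2(X^*,Y^*)$, where $s_1$ and $s_2$ are unknown positive functions.*

*Then PN and PS are identifiable from the sampled law of $(X^*,Y^*,Z,W)$.*

Three values of $W$ are enough, as in Shingaki et al. [2026]. The price of the unknown errors is that Condition 3 requires at least eight values of $Z$, where they need two.

### 3.3 A SMALL PROXY COVARIATE OR AN INSTRUMENTAL VARIABLE

If $U$ takes $r$ values, Condition 3 requires $2r$ values of $Z$. It also fails if $Z$ is only an IV. The next theorem removes both restrictions. "Generically" means for Lebesgue-almost every value of the factors in equation (2), within the stated model.

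**Theorem 4** *Let $U$ take $r\geq2$ values, $Z$ take $d$ values, and $W$ take a finite number $|W|\ge r$ of values. Compare models that satisfy Conditions 1–2 and have at most $r$ values of $U$, up to relabeling $U$.*

*(a) If $d\ge\lceil r/2\rceil+2$, the sampled law of $(U,X,X^*,Y,Z,W)$ is generically identifiable, and hence so are $M_0$, $M_1$ and $\theta(u)$. If $d\le\lceil r/2\rceil$, this law is generically not identifiable.*

*(b) Among models in which $Z$ is independent of $U$, if $d\ge r+1$, the population law of $(U,X,X^*,Y,Z,W)$ is generically identifiable, and hence so are the prevalence and the causal risks.*

The rank conditions of Miao et al. [2018] for a correctly recorded exposure require $r$ categories of each proxy. By part (a), when $r\ge4$, proxies of that same size generically remove recall bias too.

## 4 ESTIMATION

Suppose that $U$ takes a known number $r$ of values, and that $Z$ and $W$ are finite with $d\ge2r$ and $|W|\ge r$. We observe $N$ cases and $N$ controls. Let $Q$ be the matrix with rows $(x^*,y,w)$, columns $z$ and entries $p(x^*,z,w\mid y)/2$. Let $\widehat Q$ be its sample counterpart. Matrix norms are Frobenius norms.

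### 4.1 ESTIMATING $M_y$

A pair $G=(G_0,G_1)$ of $2\times2$ matrices acts on $Q$ by applying $G_i$ to the index $x^*$ within each $(y_i,w)$. The plug-in estimator has three steps.

1. Let $\widehat\Lambda$ be the orthogonal projection onto the complement of the $2r$ leading left singular vectors of $\widehat Q$.
2. Let $\widehat G$ minimize $\|\widehat\Lambda G\widehat Q\|$ over pairs of trace-zero matrices with $\|G_0\|^2+\|G_1\|^2=1$. This is a six-dimensional eigenvector problem.
3. Take the eigenvectors of $\widehat G_i$ as the columns of $\widehat M_i$. Scale them to sum to one, order them so that the determinant is positive, and truncate the entries to $[0,1]$. If this does not define a real matrix, use the identity.

Equation (5) then gives an estimator of $p(x,z,w\mid y)$.

### 4.2 ACCURACY NEAR A HOMOGENEOUS ODDS RATIO

The model becomes singular as $\theta(u)$ approaches a constant. Let $A=(p(w\mid u))$, of size $|W|\times r$, and $B=(q(u,x,z))$, of size $d\times2r$. Let $\mathcal P(c,\tau)$ be the class of sampled laws with $q(y_1)=1/2$ for which:

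- all $q(u,x,z)$, $q(y\mid x,u)$, $p(w\mid u)$, $M_y(x^*\mid x)$ and $\det M_y$ are at least $c$;
- the smallest singular values of $A$ and $B$ are at least $c$;
- $\max_u\log\theta(u)-\min_u\log\theta(u)\ge\tau$.

**Theorem 5** *Fix $r\ge2$, $d\ge2r$ and $|W|\ge r$, and write $M=(M_0,M_1)$. For every sufficiently small $c>0$, there are $c_1,c_2>0$ such that, for all $N\ge1$ and $0<\tau\le1$,*

$$
c_1\rho\le\inf_{\widetilde M}\sup_{\mathcal P(c,\tau)}E\|\widetilde M-M\|\le\sup_{\mathcal P(c,\tau)}E\|\widehat M-M\|\le c_2\rho,
\qquad \rho=\min\Big\{1,\frac1{\tau\sqrt N}\Big\}.
$$

*The infimum is over all estimators. For each fixed law in the class, $\sqrt N(\widehat M-M)$ is asymptotically normal.*

The estimator does not use $\tau$. The theorem shows that the effective sample size for learning the recall matrices is of order $N\tau^2$.

## 5 NUMERICAL EXAMPLE

This is an exact calculation with two strata. Let

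$$
M_0=\begin{pmatrix}0.9&0.4\\0.1&0.6\end{pmatrix},\qquad M_1=\begin{pmatrix}0.7&0.1\\0.3&0.9\end{pmatrix},
$$

so that cases report exposure more readily than controls. Let the sampled odds of the outcome under $(x_0,x_1)$ be $(1,1/2)$ in stratum 1 and $(4,1)$ in stratum 2. The exposure is protective, with odds ratios $1/2$ and $1/4$.

Suppose that half of the controls in each stratum are exposed. The odds ratios based on $X^*$ are then $13/7$ and $39/29$. Even perfect adjustment for $U$ would make the exposure appear harmful.

Within stratum $u$, the case table of $(X^*,Z)$ equals $T_u$ times the control table, where

$$
T_1=\begin{pmatrix}0.83&-0.47\\0.27&0.57\end{pmatrix},\qquad T_2=\begin{pmatrix}3.34&-2.06\\1.26&0.66\end{pmatrix}.
$$

Supplementary Material A.6 shows how the proxies determine such matrices. We obtain

$$
T_2T_1^{-1}=\begin{pmatrix}4.1&-7/30\\0.9&1.9\end{pmatrix},\qquad T_1^{-1}T_2=\begin{pmatrix}4.16&-1.44\\0.24&1.84\end{pmatrix}.
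$$

Both products have eigenvalues 4 and 2. Their eigenvectors are the columns of $M_1$ and $M_0$, respectively. Then $M_1^{-1}T_uM_0$ equals $\mathrm{diag}(1,1/2)$ and $\mathrm{diag}(4,1)$, which restores the true odds ratios.

## 6 DISCUSSION

The structure used to control an unobserved confounder also contains information on recall bias. A pattern of misreporting is common to all latent strata, whereas a causal effect can differ among them. Under the stated conditions, Theorem 1 shows that this difference is exactly what separates the two.

The assumptions set clear limits. The report must not depend on $U$, $Z$ or $W$ given $(X,Y)$, although the results can be applied within strata of other observed covariates. The variable $Z$ must be free of differential error, which favors genotypes and records made before diagnosis. The correction of outcome errors in Theorem 3 depends on the potential outcome type assumption. For a general $U$, a noisy outcome can obey equation (2) just as the true one does.

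We have not treated continuous exposures, efficient estimation with continuous proxies, or the case $d=\lceil r/2\rceil+1$ in Theorem 4(a).

# Supplementary Material

## A PROOFS

### A.1 PROOFS OF LEMMAS 1 AND 2

**Lemma 1.** Let $\bar s(x,u)=\int s(y)p(dy\mid x,u)$. The law $q$ factorizes as in equation (2), with

$$
q(du,dz,x)\propto\bar s(x,u)p(du,dz,x),\qquad q(dy\mid x,u)=\frac{s(y)p(dy\mid x,u)}{\bar s(x,u)},\tag{7}
$$

and with the last two factors unchanged. The laws $p$ and $q$ have the same null sets and the same square-integrable functions. Thus Conditions 1–2 are preserved. Condition 3 is preserved because $E_q[\gamma\mid Z]=0$ is equivalent to $E_p[\bar s\gamma\mid Z]=0$. For Condition 4, use the bridge $h_{x,sf}$ and the factor $\kappa_x(u)\bar s(x,u)$. ∎

**Lemma 2.** By equation (7), a function $H$ satisfies equation (4) under $p$ if and only if it does so under $q$, with a rescaled $\lambda$. By Lemma 1, we may work entirely under $q$. The use of matrices that preserve an observed space is related to the adjoint algebra method of Garg et al. [2020].

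Let $\mathcal N_x$ be the set of square-integrable $k(W,Y)$ with $E[k\mid X=x,U]=0$. Write $gM$ for the row vector $g(w,y)M_y$. By equation (2),

$$
E[g_{X^*}(W,Y)\mid Z]=E[\gamma(X,U)\mid Z],\qquad \gamma(x,u)=E[(gM)_x(W,Y)\mid x,u].
$$

The function $\gamma(X,U)$ is square-integrable. Conditions 1 and 3 therefore give

$$
g\in\mathcal N\iff (gM)_x\in\mathcal N_x\ \text{ for every }x.\tag{8}
$$

By Condition 2, $M_y^{-1}$ is uniformly bounded, so $g\mapsto gM$ is a bijection. Since $gGM=(gM)H$, equation (8) implies

$$
G\in\mathcal A\iff H_{xx'}\,\mathcal N_x\subseteq\mathcal N_{x'}\ \text{ for all }x,x'.\tag{9}
$$

Constant diagonal matrices $H$ satisfy this, which proves the first assertion.

Suppose that $H_{xx'}$ satisfies equation (4). The law of $W$ given $(U,Y)$ does not depend on $X$. Hence, for $k\in\mathcal N_x$,

$$
E[H_{xx'}k\mid x',u]=\lambda(u)E[k\mid x,u]=0.
$$

Conversely, suppose that $H_{xx'}\mathcal N_x\subseteq\mathcal N_{x'}$. For bounded $f$, put $k=f(Y)h_{x,1}(W,Y)-h_{x,f}(W,Y)$. Condition 4 gives

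$$
E[k\mid U,Y]=\kappa_x(U)\{f(Y)-E[f(Y)\mid x,U]\}.
$$

Thus $k\in\mathcal N_x$, and so $E[H_{xx'}k\mid x',U]=0$. Dividing by $\kappa_x(U)$, we obtain

$$
E[H_{xx'}(Y)f(Y)\mid x',u]=E[H_{xx'}(Y)\mid x',u]\;E[f(Y)\mid x,u]
$$

for almost every $u$. Let $f$ range over the indicators of a countable generating algebra. This gives equation (4) with $\lambda(u)=E[H_{xx'}(Y)\mid x',u]$. ∎

### A.2 PROOF OF THEOREM 1

**(a)** Let a competing model have recall matrices $M'_y$. It has the same observed law, and hence the same $\mathcal A$. Let $D=\mathrm{diag}(1,\dots,m)$. The first assertion of Lemma 2, applied to the competitor, gives $M'_yD(M'_y)^{-1}\in\mathcal A$.

Put $S_y=M_y^{-1}M'_y$. Apply the second assertion to the true model. Since no level is confusable with another, $S_yDS_y^{-1}$ is diagonal for almost every $y$. The entries of $D$ are distinct, so $S_y$ has exactly one nonzero entry in each row and column. Its columns sum to one, so it is a permutation matrix.

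By Condition 2, the identity uniquely maximizes the product over permutations for both $M_y$ and $M'_y$. Hence $S_y=I$. Equation (5) follows from equation (2).

**(b)** Let $H$ and $\lambda$ satisfy equation (4). Taking absolute values and rescaling, we may assume that $0\le H\le1$. Then $\lambda(u)=\int H(y)p(dy\mid x',u)\in[0,1]$.

For small $|t|<1/2$, define a new population law by

$$
\begin{aligned}
\tilde p(du,dz,x',dy)&=\{1-tH(y)\}\,p(du,dz,x',dy),\\
\tilde p(du,dz,x,dy)&=p(du,dz,x,dy)+tH(y)\,p(du,dz,x',dy),\\
\widetilde M_y(\cdot\mid x')&=\frac{M_y(\cdot\mid x')-tH(y)M_y(\cdot\mid x)}{1-tH(y)}.
\end{aligned}\tag{10}
$$

Keep the other exposure levels, the other columns of $M_y$, the kernel $p(dw\mid u,y)$ and the weight $s$ unchanged. Substitution shows that the law of $(U,Z,Y,W,X^*)$ is unchanged. In particular, the observed law is the same.

By equation (4),

$$
\begin{aligned}
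\tilde p(du,dz,x,dy)&=\{p(du,dz,x)+t\lambda(u)p(du,dz,x')\}\,p(dy\mid x,u),\\
\tilde p(dy\mid x',u,z)&=\frac{\{1-tH(y)\}\,p(dy\mid x',u)}{1-t\lambda(u)}.
\end{aligned}\tag{11}
$$

Hence the new law factorizes as in equation (2).

If the entries of $M_y$ are bounded away from zero, take $t>0$. Otherwise, take $t<0$ and use the lower bound on $p(x\mid Z,U)$. In both cases, for small $|t|$, the matrix $\widetilde M_y$ is nonnegative and

$$
\tilde p(du,dz,x'',dy)\ge\tfrac12\,p(du,dz,x'',dy)\quad\text{for every level }x''.
$$

Thus Condition 1 holds. Condition 2 holds with $c/2$, because $\widetilde M_y\to M_y$ uniformly as $t\to0$.

For Condition 3, let $\gamma$ be square-integrable under $\tilde p$. Then $\tilde E[\gamma\mid Z]=E[\gamma^\circ\mid Z]$, where

$$
\gamma^\circ(x',u)=\{1-t\lambda(u)\}\gamma(x',u)+t\lambda(u)\gamma(x,u),
$$

and $\gamma^\circ=\gamma$ at the other levels. The function $\gamma^\circ$ is square-integrable under $p$. For $t>0$, this follows from $\tilde p(du,x)\ge t\lambda(u)p(du,x')$. For $t<0$, it follows from the lower bound on $p(x\mid Z,U)$. If $\tilde E[\gamma\mid Z]=0$, then $\gamma^\circ=0$. This gives $\gamma=0$, first at the levels other than $x'$ and then at $x'$.

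Condition 4 changes only at $x'$. There we use the bridge $h_{x',(1-tH)f}$ and the factor $\kappa_{x'}(1-t\lambda)$.

Finally,

$$
\tilde p(x'\mid y)=\{1-tH(y)\}p(x'\mid y),\qquad
\widetilde M_y(\cdot\mid x')-M_y(\cdot\mid x')=\frac{tH(y)}{1-tH(y)}\{M_y(\cdot\mid x')-M_y(\cdot\mid x)\}.
$$

Both are injective in $t$ on the set $\{H>0\}$, which has positive probability. ∎

### A.3 PROOF OF COROLLARY 1

For risks in $(0,1)$, equation (4) is equivalent to

$$
H(y_1)O_{x'}(u)=H(y_0)O_x(u)\quad\text{for almost every }u.\tag{12}
$$

For $x\ne x'$, this has a nonzero solution exactly when $\theta(U)$ is constant. Part (a) follows from Theorem 1(a).

By Lemma 2 and equation (12), $\mathcal A$ has dimension two if $\theta(U)$ is not constant. If it equals a constant $\theta$, then $\mathcal A$ has dimension four and

$$
\mathcal A=\{G:G(y_1)=LG(y_0)L^{-1}\},\qquad L=M_1\,\mathrm{diag}(1,\theta)\,M_0^{-1}.
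$$

Any competitor therefore has a constant odds ratio $\theta'$. For its matrix $L'$, the product $L^{-1}L'$ commutes with every matrix, so $L'=aL$ for a scalar $a$. Both $L$ and $L'$ send the observed vector $(p(x^*\mid y_0))_{x^*}$ to a vector with positive sum. Hence $a>0$.

Write $(1,1)L=(\ell_0,\ell_1)$. From $(\ell_0,\ell_1)M_0=(1,\theta)$, we obtain

$$
\theta-1=(\ell_1-\ell_0)\det M_0,\qquad \theta'-1=a(\ell_1-\ell_0)\det M'_0.
$$

Both determinants are positive, so the signs agree.

If $\theta\ne1$, a nonzero solution of equation (12) has $H(y_1)\ne H(y_0)$. The construction in equation (10) multiplies $O_{x'}$ by $\{1-tH(y_1)\}/\{1-tH(y_0)\}\ne1$ and leaves $O_x$ unchanged. It therefore changes $\theta$. ∎

### A.4 PROOF OF THEOREM 2

Condition 4 holds with $\kappa_x=1$ and $h_{x,f}=f(y_0)(1-h_x)+f(y_1)h_x$. By equation (12) and Theorem 1(a), $p(x,z,w\mid y)$ is identifiable.

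Suppose that $\pi=p(y_1)$ is not known. Then $Z_1$ and $W$ are independent, and the law of total covariance gives

$$
\frac{1-\pi}{\pi}\,\Gamma_{y_0}+\Gamma_{y_1}+(1-\pi)\Delta=0.
$$

Subtracting this equation at two distinct solutions $\pi,\pi'\in(0,1)$ gives $\Gamma_{y_0}=-\pi\pi'\Delta$, contrary to Condition 5. Hence $\pi$ and $p(x,y,z,w)$ are identifiable.

The last step is that of Miao et al. [2018]. The left side of equation (6) equals

$$
E\big[\mathbf 1(X=x)\{\mu_x(U)-E[h(W)\mid U]\}\mid Z\big].
$$

Thus $h_x$ is a solution. By Conditions 1 and 3, every solution satisfies $E[h(W)\mid U]=\mu_x(U)$. Therefore $E[h(W)]=E[\mu_x(U)]=p(Y_x=y_1)$. ∎

### A.5 PROOF OF THEOREM 3

Write $e=(x,y)$ for a true cell and $e^*$ for a recorded cell. The observed law is $\sum_eC(e^*,e)\,p(e,dz,w)$, where $C$ is the error matrix with positively rescaled rows and columns.

Each cell is compatible with two potential outcome types. Let $V_e$ be the plane spanned by their vectors $(p(w\mid u))_w$. The four planes are distinct by (ii).

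Define $\mathcal N$ as the set of functions $g(e^*,w)$ with $E_q[g\mid Z]=0$. Since $Y$ is determined by $(X,U)$, property (i) gives, as in equation (8),

$$
g\in\mathcal N\iff (gC)_e\in V_e^\perp\ \text{ for every }e.\tag{13}
$$

A constant $4\times4$ matrix $G$ thus preserves $\mathcal N$ exactly when $H=C^{-1}GC$ satisfies $H_{ee'}V_e^\perp\subseteq V_{e'}^\perp$ for all $e,e'$. The spaces $V_e^\perp$ are distinct and have the same positive dimension. So this holds exactly when $H$ is diagonal.

As in A.2(a), a competitor's matrix $C'$ is obtained from $C$ by permuting and rescaling columns. The scale factors are positive because both matrices are nonnegative. Positive row and column scalings do not change which permutation maximizes the product in Condition 2. Hence the permutation is the identity.

Applying $C^{-1}$ to the observed law now gives $p(e,dz,w)$ up to a factor depending on $e$. In particular, $p(w\mid e)$ is identifiable. Equation (13) identifies each $V_e$.

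We finish with the intersection argument of Shingaki et al. [2026]. The planes of the two cells compatible with a type $u$ meet in the line through $(p(w\mid u))_w$. Normalization identifies this vector. The equation $p(w\mid e)=\sum_up(w\mid u)p(u\mid e)$ involves two linearly independent vectors, so it identifies $p(u\mid e)$. PN and PS are the conditional probabilities of the type $(Y_{x_0},Y_{x_1})=(y_0,y_1)$ in the cells $(x_1,y_1)$ and $(x_0,y_0)$. ∎

### A.6 PROOF OF THEOREM 4

Let $K_u$ be the $4\times d$ matrix with rows $(x^*,y)$, columns $z$ and entries $q(u,x^*,y,z)$. The observed table for $W=w$ is $\sum_up(w\mid u)K_u$. Up to a row scaling common to all $u$, we have $K_u=C_uB_u$, where

$$
C_u[(x^*,y),x]=M_y(x^*\mid x)\,p(y\mid x,u),\qquad B_u[x,z]=p(u,x,z).
$$

Thus $K_u$ has rank at most two. Consider the following properties.

- **(P1)** The matrix $(p(w\mid u))$ has rank $r$, and $\theta$ is not constant.
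- **(P2)** The control block $K_{u0}$ and the case block $K_{u1}$ of each $K_u$ have rank two.
- **(P3)** Every combination $\sum_u\alpha_uK_u$ with at least two nonzero coefficients has rank at least three.

**Step 1: (P1)–(P3) identify the sampled law.** The first part is the uniqueness argument for block-term decompositions [De Lathauwer, 2011].

The $K_u$ are linearly independent, and the observed tables span the same $r$-dimensional space. A competitor's matrices $K'_u$, of which there are at most $r$, span a space containing it. They therefore form a basis of it. Each has rank at most two, so by (P3) they are multiples of distinct $K_u$. After relabeling, $p'(w\mid u)$ is proportional to $p(w\mid u)$ as a function of $w$. Normalization makes them equal, and then $K'_u=K_u$.

By (P2), there is a unique matrix $T_u$ with $K_{u1}=T_uK_{u0}$. In both models, it has the form

$$
T_u=M_1\,\mathrm{diag}\Big(\frac{q(y_1\mid x,u)}{q(y_0\mid x,u)}\Big)_x\,M_0^{-1}.
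$$

Choose $u,u'$ with $\theta(u)\ne\theta(u')$. Then $T_uT_{u'}^{-1}$ and $T_{u'}^{-1}T_u$ have distinct eigenvalues. Their eigenvectors are the columns of $M_1$ and $M_0$, respectively. Similar diagonalizations appear in Hu [2008] and Kuroki and Pearl [2014]. The column sums and Condition 2 fix scale and order. Finally, $M_i^{-1}K_{ui}$ gives $q(u,x,y_i,z)$.

**Step 2: part (a), sufficiency.** Properties (P1) and (P2) hold generically. Also, generically, $\mu_x(u)\ne\mu_x(u')$ for every $x$ and all $u\ne u'$. Then the $4\times4$ matrix $[C_u\;C_{u'}]$ is invertible. Indeed, after applying $M_y^{-1}$, it splits into two $2\times2$ blocks with determinants $\mu_x(u')-\mu_x(u)$.

Fix such matrices $C_u$, and fix $\alpha$ with at least two nonzero entries. The linear map

$$
(B_1,\dots,B_r)\longmapsto\sum_u\alpha_uC_uB_u
$$

is onto $\mathbb R^{4\times d}$. Matrices of rank at most two have codimension $2(d-2)$ in this space. Let $\alpha$ range over the part of the unit sphere with at least two nonzero entries. The values of $(B_1,\dots,B_r)$ that violate (P3) then form a semialgebraic cone of dimension at most

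$$
2rd-2(d-2)+(r-1).
$$

This is less than $2rd$ when $2d\ge r+4$. Hence (P3) holds generically.

**Step 3: part (a), necessity.** Fix $s$. The parameter space has dimension $(2rd-1)+2r+r(|W|-1)+4$. The observed law is a $4d\times|W|$ matrix of rank at most $r$ whose entries sum to one. Such matrices form a set of dimension at most $4dr+r(|W|-r)-1$.

The first number exceeds the second by $r^2+r+4-2rd$, which is positive when $2d\le r+1$. By the constant rank theorem, almost every parameter lies on a curve along which the observed law is constant. Distinct positive parameters give distinct sampled laws, and there are only finitely many relabelings of $U$.

**Step 4: part (b).** Let $\beta_u=(p(x_1\mid z,u))_z$. Since $d\ge r+1$, the vectors $\mathbf 1,\beta_1,\dots,\beta_r$ are generically linearly independent. Properties (P1) and (P2) again hold generically, as does the invertibility of $[C_u\;C_{u'}]$. So do the conditions that $\mu_{x_0}(u)\ne\mu_{x_1}(u)$ and that no three of the points $(\mu_{x_0}(u),\mu_{x_1}(u))$ are collinear.

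Denote the columns of $C_u$ by $v_u$ and $v_u+\delta_u$. Up to common row and column scalings,

$$
K_u=p(u)\,(v_u\mathbf 1^\top+\delta_u\beta_u^\top).
$$

The column space of $\sum_u\alpha_uK_u$ is thus spanned by $\sum_u\alpha_up(u)v_u$ and the $\delta_u$ with $\alpha_u\ne0$.

If exactly two coefficients are nonzero, these three vectors are independent, because $[C_u\;C_{u'}]$ is invertible. If at least three are nonzero, the corresponding $\delta_u$ already span three dimensions. This is because $\delta_u$ is the image of $(1,\mu_{x_0}(u),\mu_{x_1}(u))$ under a fixed injective linear map. Hence (P3) holds, and Step 1 identifies the sampled law.

A competing population law is therefore obtained by multiplying the probability of the cases by some $t>0$ and normalizing. Its margin on $(Z,U)$ is proportional to

$$
p(z)p(u)\Big[1+(t-1)\big\{\mu_{x_0}(u)+(\mu_{x_1}(u)-\mu_{x_0}(u))\beta_u(z)\big\}\Big].
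$$

Independence of $Z$ and $U$ requires the brackets for $u=1$ and $u=2$ to be proportional as vectors in $z$. For $t\ne1$, this contradicts the linear independence of $\mathbf 1,\beta_1,\beta_2$. Hence $t=1$. The causal risks are $\sum_u\mu_x(u)p(u)$. ∎

### A.7 PROOF OF THEOREM 5

All implied constants depend only on $c$, $r$, $d$ and $|W|$. In this proof, $\mu_x$ and $O_x$ refer to the sampled law, which leaves $\theta$ unchanged.

**Upper bound.** Let $\delta=\|\widehat Q-Q\|$, so that $E\delta=O(N^{-1/2})$. Write $Q=FB^\top$, where

$$
F[(x^*,y,w),(x,u)]=M_y(x^*\mid x)\,q(y\mid x,u)\,p(w\mid u).
$$

Applying $M_y^{-1}$ to $F$ and summing over $y$ gives $I_2\otimes A$. Hence $Q$ has rank $2r$, and its nonzero singular values are bounded away from zero. Let $\Lambda$ be the orthogonal projection onto the complement of its column space. The perturbation bound for singular subspaces [Wedin, 1972] gives $\|\widehat\Lambda-\Lambda\|=O(\delta)$.

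Let $G^\circ$ be the pair $(M_i\,\mathrm{diag}(1,-1)M_i^{-1})_{i=0,1}$, scaled to norm one. It maps each column of $F$ to a multiple of itself, so $\Lambda G^\circ Q=0$. The minimizing property of $\widehat G$ then gives $\|\Lambda\widehat GQ\|=O(\delta)$. Since the singular values of $B$ are at least $c$,

$$
\|\Lambda\widehat GF\|=O(\delta).\tag{14}
$$

Choose a uniformly bounded $h_x$ with $A^\top h_x=(\mu_x(u))_u$, and define the row vector

$$
g(x^*,y,w)=(M_y^{-1})_{xx^*}\{\mathbf 1(y=y_1)-h_x(w)\}.
$$

Then $gF=0$, so $g=g\Lambda$. Put $H(y_i)=M_i^{-1}\widehat G_iM_i$. By equation (14), the $(x',u)$ entry of $g\widehat GF$ satisfies

$$
H_{xx'}(y_1)\mu_{x'}(u)\{1-\mu_x(u)\}-H_{xx'}(y_0)\{1-\mu_{x'}(u)\}\mu_x(u)=O(\delta).
$$

Equivalently,

$$
H_{xx'}(y_1)\frac{O_{x'}(u)}{O_x(u)}-H_{xx'}(y_0)=O(\delta).
$$

For $x\ne x'$, the ratio is $\theta(u)^{\pm1}$, whose range is at least a constant times $\tau$. Subtracting the equations at its extreme values shows that both off-diagonal entries are $O(\delta/\tau)$ for both values of $y$. For $x=x'$, we get $H_{xx}(y_1)-H_{xx}(y_0)=O(\delta)$. The traces vanish, so a single number $\eta$ satisfies

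$$
H(y)=\eta\,\mathrm{diag}(1,-1)+O(\delta/\tau)\quad\text{for both }y.\tag{15}
$$

If $\delta/\tau$ is below a small constant, the normalization of $\widehat G$ bounds $|\eta|$ away from zero. Each $H(y)$ then has distinct real eigenvalues, and its eigenvectors lie within $O(\delta/\tau)$ of the coordinate vectors. Hence $\|\widehat M-M\|=O(\delta/\tau)$. Otherwise, the error is bounded by truncation. Taking expectations proves the upper bound.

At $\delta=0$, equation (15) shows that the minimizer is unique up to sign. The smallest eigenvalue in Step 2 of the estimator is thus simple, and $\widehat M$ is a smooth function of $\widehat Q$ near $Q$. Asymptotic normality follows from the delta method.

**Lower bound.** Fix a positive matrix $A$ of rank $r$, and positive recall matrices $M_0,M_1$ with positive determinants. Fix a positive control distribution $b(u,x,z)$ whose $d\times2r$ matrix has rank $2r$. Let $b_u$ be its $2\times d$ slice for stratum $u$. Put

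$$
D_1=\mathrm{diag}(1,e^\tau),\qquad D_u=I\ \ (u>1),\qquad J_t=\begin{pmatrix}1-t&t\\t&1-t\end{pmatrix}.
$$

In model $t$, the controls have distribution $(J_tb_u)_u$. The cases have distribution proportional to $(D_uJ_tb_u)_u$, and the recall matrices are $M_iJ_t^{-1}$. The range of $\log\theta$ is $\tau$. For sufficiently small $c$ and $t_0$, these models belong to $\mathcal P(c,\tau)$ for all $0\le t\le t_0$ and $0<\tau\le1$.

The observed control distribution does not depend on $t$. The observed case distribution depends on $t$ only through $J_t^{-1}D_uJ_t$, and

$$
J_t^{-1}D_uJ_t-D_u=J_t^{-1}\{(D_u-I)(J_t-I)-(J_t-I)(D_u-I)\}=O(t\tau).
$$

All observed cell probabilities are bounded away from zero. The Kullback–Leibler divergence between the samples from models $0$ and $t$ is therefore $O(Nt^2\tau^2)$. Their recall matrices differ by at least a constant times $t$.

Take $t$ to be a sufficiently small constant times $\rho$. The two samples then have total variation distance at most $1/2$, by Pinsker's inequality. Le Cam's two-point bound [Tsybakov, 2009, Chapter 2] shows that every estimator has expected error at least $c_1\rho$ in one of the two models. ∎
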